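\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newproof{pf}{Proof}
\newcommand{\tick}{\mathsf{tick}}
\newcommand{\ask}{\mathsf{ask}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\rep}{\mathrm{rep}}

\begin{document}
\begin{frontmatter}

\title{Randomized Decentralized Supervisors for Probabilistic Bisimulation: The Decidable Coin Patterns under Full Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A supervisor can create branching by tossing coins, and in a decentralized system it matters who sees which coin. This paper asks whether randomized local supervisors with countably many states can make a finite probabilistic discrete event system strongly bisimilar to a finite specification. Consider first the conjunctive architecture with private coins, where each supervisor observes the events it controls. We prove that a supervisor needs only a computably bounded memory of its own past tosses. If the observable event sets also form a chain, then finite-state supervisors suffice, their existence is decidable, and they can be synthesized. We then classify, under full observation, all patterns of coin sharing. For the conjunctive architecture, the problem is decidable exactly when the maximal groups that share a coin are pairwise disjoint. For the disjunctive and the general architecture, it is decidable exactly when some coin is shared by all supervisors. The same classification holds if the supervisors are required to be finite-state.
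\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

In a decentralized discrete event system (DES), several local supervisors vote on which events to enable, and a fusion rule turns their votes into one control action. Many such systems, including medium access protocols and load balancers, make random choices by design. Their specifications state how likely each alternative is and at which moment it is chosen. Probabilistic bisimulation \citep{LS91,Seg95} preserves both kinds of information.

Decentralized control for language equivalence was solved for conjunctive fusion by \citet{RW92}, and for disjunctive and general fusion by \citet{YL02}. \citet{SLC11} treated these three architectures for bisimulation equivalence. Their supervisors are deterministic, so they can prune the branching of the plant but cannot add to it. Supervisors that make choices of their own were left for future work. For a single nondeterministic supervisor, small model theorems were proved by \citet{ZKJ06} and \citet{ZK07}. Control of probabilistic DESs has been studied mainly for one supervisor and probabilistic languages \citep{LW93,KG01,PPL09,DYQ19}.

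Two earlier results are closest to our positive results. \citet{KT22} showed that it is EXPTIME-complete to decide whether centralized randomized strategies can make two Markov decision processes bisimilar. \citet{RGW18} considered several parties and a single round. They showed that, in any network of independent random sources, sources of bounded size generate all achievable distributions on finite outputs. On the negative side, decentralized problems are known to become undecidable through incomparable observations \citep{PR90,Tri04,Thi05,Yin26}, or through mu-calculus specifications for two nondeterministic controllers \citep{AW08}.

This paper considers several randomized supervisors over an unbounded horizon, a setting for which we know of no published decision procedure. Neither positive result above extends directly. Applying the one-round bound repeatedly lets the memory grow at every step. A centralized small model argument describes a supervisor state by the plant and specification states it can accompany, but here the state also accompanies infinitely many states of the other supervisors. Counting local behaviors of bounded depth does not help either, since there is a continuum of them.

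Our contributions are as follows. Firstly, take the conjunctive architecture with private coins, and let each supervisor observe the events it controls. We show that a supervisor needs, besides its observation history, only a bounded record of its tosses (Theorem~\ref{t:width}). For reactive models, $|\Sigma|+|Q|\log_2|Q|$ bits suffice, where $\Sigma$ is the event set and $Q$ is the state set of the specification, and $\Omega(|Q|)$ bits can be necessary. The reason is that a bisimulation onto a finite specification has bounded tensor rank as a function of the local states. Secondly, if the observable event sets also form a chain, we obtain finite-state supervisors and a synthesis algorithm (Theorem~\ref{t:finite}). Thirdly, we allow groups of supervisors to share coins and determine, under full observation, exactly which patterns of sharing are decidable (Theorems~\ref{t:conj}--\ref{t:gen}):
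\begin{center}
\begin{tabular}{ll}
\hline
Architecture & Decidable if and only if\\
\hline
conjunctive & the maximal groups sharing a coin are disjoint\\
disjunctive & all supervisors share a coin\\
general & all supervisors share a coin\\
\hline
\end{tabular}
\end{center}
Deterministic supervisors with full observation are as powerful as one central supervisor in all three architectures. The table shows that decentralizing only the randomness already separates the architectures and can cause undecidability.

Section 2 introduces probabilistic automata, and Section 3 states the control problem. Sections 4, 5 and 6 treat the three architectures. Section 7 gives two examples, and Section 8 lists what remains open.

\section{Preliminary}

A \emph{probabilistic automaton} is a tuple $G=(X,\Sigma,\alpha,x_0,X_m)$ with a countable state set $X$, a finite event set $\Sigma$, an initial state $x_0$ and marked states $X_m\subseteq X$. For each $x$, the set $\alpha(x)$ is a finite set of probability distributions on $\Sigma\times X$, called transitions. A state $x'$ is a \emph{$\sigma$-successor} of $x$ if $\mu(\sigma,x')>0$ for some $\mu\in\alpha(x)$. The event $\sigma$ is then \emph{active} at $x$. We write $X(w)$ for the set of states reached from $x_0$ through successors along $w\in\Sigma^*$.

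The automaton is \emph{reactive} if each transition is concentrated on one event and each state has at most one transition per event. It is \emph{deterministic} if, in addition, all transitions are point masses. The nondeterministic automata of \citet{SLC11} are the automata all of whose transitions are point masses. Automata with at most one transition per state include the generators of \citet{LW93}.

For a map $\kappa$ on states, let $\kappa_*\mu(\sigma,b)=\sum_{\kappa(x')=b}\mu(\sigma,x')$.

\begin{definition}
An equivalence relation on states, with quotient map $\kappa$, is a (strong probabilistic) \emph{bisimulation} if equivalent states agree on marking and have the same set $\{\kappa_*\mu:\mu\in\alpha(x)\}$. We write $G\cong R$ if a bisimulation on the disjoint union of $G$ and $R$ relates their initial states.
\end{definition}

The relation $\cong$ is an equivalence. An automaton is \emph{minimal} if the identity is its only bisimulation. Partition refinement turns a finite automaton into a bisimilar minimal one. It does not increase the number of states or transitions, and it preserves reactivity.

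Let $R=(Q,\Sigma,\delta,q_0,Q_m)$. A \emph{matching map} from $G$ to $R$ is a map $\phi:Z\to Q$, where $Z\subseteq X$ contains $x_0$ and is closed under successors, such that $\phi(x_0)=q_0$ and, for all $x\in Z$,
\begin{equation}\label{e:match}
x\in X_m\iff\phi(x)\in Q_m,\qquad \{\phi_*\mu:\mu\in\alpha(x)\}=\delta(\phi(x)).
\end{equation}

\begin{lemma}\label{l:match}
If there is a matching map, then $G\cong R$. If $G\cong R$ and $R$ is minimal, then there is a matching map defined on the reachable states of $G$.
\end{lemma}

\begin{pf}
Extend a matching map by the identity on $Q$. Relating the states with equal images, and every other state only to itself, gives a bisimulation. Conversely, fix a bisimulation relating $x_0$ and $q_0$. By induction, every reachable $x$ is related to some $q\in Q$. The restriction of the relation to $Q$ is a bisimulation on $R$, so $q$ is unique. Put $\phi(x)=q$. \qed
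\end{pf}

\section{Problem Formulation}

From now on, the plant $G=(X,\Sigma,\alpha,x_0,X_m)$ and the specification $R=(Q,\Sigma,\delta,q_0,Q_m)$ are finite and have rational probabilities. Supervisor $i\in I=\{1,\dots,n\}$ observes the events in $\Sigma_{oi}$ and controls those in $\Sigma_{ci}$. The projection $P_i:\Sigma^*\to\Sigma_{oi}^*$ erases the unobserved events. \emph{Full observation} means that $\Sigma_{oi}=\Sigma$ for all $i$.

\subsection{Coins and Supervisors}

\begin{definition}
A \emph{coin pattern} is a family $\mathcal C$ of nonempty subsets of $I$, called \emph{coins}, that contains all singletons. Whenever an event occurs, each coin $J$ produces a fresh independent value $\omega_J$, uniform in $[0,1]$. The coins are \emph{private} if $\mathcal C$ contains only the singletons.
\end{definition}

\begin{definition}
A \emph{local supervisor} $\mathcal S_i$ has a countable state set $Y_i$, an initial state $y_{0i}$ and a vote map $\psi_i:Y_i\to2^{\Sigma_{ci}}$. On an event $\sigma\in\Sigma_{oi}$, its next state is a Borel function of its current state, of $\sigma$, and of the values $\omega_J$ with $i\in J$. On other events it keeps its state. It is \emph{finite} if $Y_i$ is finite.
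\end{definition}

The state updates are total, so a supervisor acts on the plant only through its votes. Let $Y=\prod_iY_i$, and let $\beta(y,\sigma)$ be the law of the joint next state. With private coins, $\beta(y,\sigma)$ is the product of local laws $\beta_i(y_i,\sigma)$, which can be chosen freely for $\sigma\in\Sigma_{oi}$.

\subsection{Architectures and the Supervised System}

The set $\Sigma_c=\bigcup_i\Sigma_{ci}$ is partitioned into $\Sigma_{ce}$ and $\Sigma_{cd}$. The set $\gamma(y)$ of enabled events consists of the events outside $\Sigma_c$, the events of $\Sigma_{ce}$ for which all their controllers vote, and the events of $\Sigma_{cd}$ for which some controller votes. The architecture is \emph{conjunctive} if $\Sigma_{cd}=\emptyset$ and \emph{disjunctive} if $\Sigma_{ce}=\emptyset$. In the \emph{general} architecture the partition is part of the input.

For $\gamma\subseteq\Sigma$, let $\alpha_\gamma(x)$ be obtained by conditioning on $\gamma\times X$ each $\mu\in\alpha(x)$ with $\mu(\gamma\times X)>0$. For a reactive plant, this just removes the transitions of disabled events.

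\begin{definition}
The \emph{supervised system} $\mathcal S/G$ has state set $X\times Y$, initial state $(x_0,y_{01},\dots,y_{0n})$ and marked states $X_m\times Y$. For each $\mu\in\alpha_{\gamma(y)}(x)$, the state $(x,y)$ has the transition
\[
(\sigma,(x',y'))\longmapsto\mu(\sigma,x')\,\beta(y,\sigma)(y').
\]
A \emph{solution} is a tuple $\mathcal S$ of local supervisors with $\mathcal S/G\cong R$. It is finite if all its members are finite.
\end{definition}

The problem studied in this paper is the following.

\emph{Given $G$, $R$ and the sets $\Sigma_{oi}$ and $\Sigma_{ci}$, is there a solution for a given architecture and coin pattern? Can a finite one be computed?}

When we call a class of instances \emph{undecidable}, we mean that no algorithm accepts all instances with a finite solution and rejects all instances with no solution. Thus neither solvability nor finite solvability is decidable for that class.

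If the maximal coins are pairwise disjoint, we call them \emph{teams}.

\begin{lemma}\label{l:team}
Suppose that the maximal coins are pairwise disjoint, that the members of each team observe the same events, and that the controllers of each event of $\Sigma_{cd}$ lie in one team. Replace each team $J$ by one supervisor that controls $\bigcup_{i\in J}\Sigma_{ci}$, and use private coins and the conjunctive architecture. This preserves solvability and finite solvability.
\end{lemma}

\begin{pf}
Every coin lies inside a team, so the joint states of different teams are updated independently. Let a team vote for one of its events in $\Sigma_{ce}$ if all its members controlling that event do, and for one in $\Sigma_{cd}$ if some member does. This leaves the supervised system unchanged. Conversely, every member $i$ of a team can run a copy of the team's supervisor on the team's coin, and cast those of its votes that lie in $\Sigma_{ci}$. The copies always agree, so the reachable part of the supervised system is again unchanged. \qed
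\end{pf}

\section{Conjunctive Architecture}

\subsection{Bounded Memory of Past Tosses}

Throughout this subsection the architecture is conjunctive, the coins are private, and $\Sigma_{ci}\subseteq\Sigma_{oi}$ for all $i$. A state $y\in Y_i$ \emph{permits} $\sigma$ if $\sigma\notin\Sigma_{ci}$ or $\sigma\in\psi_i(y)$. For observations $v\in\Sigma_{oi}^*$, define
\[
Y_i(\epsilon)=\{y_{0i}\},\qquad
Y_i(v\sigma)=\bigcup\{\operatorname{supp}\beta_i(y,\sigma):y\in Y_i(v)\text{ permits }\sigma\}.
\]
The \emph{width} of $\mathcal S_i$ is $\sup_v|Y_i(v)|$. It measures what the supervisor remembers beyond its observations.

An event is enabled exactly when every supervisor permits it, and a supervisor permits all events it does not observe. By induction on $w$, the states of $\mathcal S/G$ reached along $w$ therefore form the product
\begin{equation}\label{e:prod}
Z(w)=X(w)\times\prod_{i\in I}Y_i(P_iw).
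\end{equation}

Let $s\ge2$ bound $n$, $|\Sigma|$, $|X|$, $|Q|$ and the numbers of transitions of $G$ and $R$. A function $F:Y\to\mathbb R$ has \emph{rank at most $r$} if it is a sum of $r$ products $\prod_if_i(y_i)$ of bounded functions. Rank bounds add under sums and multiply under products. Since $\beta(y,\sigma)$ is a product law, the operator
\[
(E_\sigma F)(y)=\sum_{y'}\beta(y,\sigma)(y')F(y')
\]
does not increase rank.

In the next two lemmas, $R$ is minimal and $\phi$ is a matching map defined on the reachable states of $\mathcal S/G$. We use the idea from probabilistic testing that bisimulation classes are detected by polynomials in transition probabilities \citep{LS91,BMOW05}.

\begin{lemma}\label{l:rank}
For all $x\in X$ and $q\in Q$ there is a function $F_{x,q}$ of rank at most $2^{(3s^3)^s}$ such that $F_{x,q}(y)=\mathbf 1[\phi(x,y)=q]$ whenever $(x,y)$ is reachable.
\end{lemma}

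\begin{pf}
Let $\Pi_0$ partition $Q$ by marking. Given $\Pi_k$ with quotient map $\kappa$, obtain $\Pi_{k+1}$ by splitting each block according to the set $\{\kappa_*\nu:\nu\in\delta(q)\}$. A partition that does not split is a bisimulation. Hence $\Pi_s$ consists of singletons.

Put $r_k=2^{(3s^3)^k}$. For each $B\in\Pi_k$ we construct a function $F_{x,B}$ of rank at most $r_k$ that equals $\mathbf 1[\phi(x,y)\in B]$ on reachable states. For $k=0$ a constant will do, since marking depends only on $x$.

Assume the claim for $k$, and write $r=r_k$. Let $\Delta$ be the set of all $\kappa_*\nu$ with $\nu$ a transition of $R$, so that $|\Delta|\le s$. Fix $x$, a tuple $d$ of votes with enabled set $\gamma_d$, and $\mu\in\alpha_{\gamma_d}(x)$. The functions
\[
V^\mu_{\sigma,B}=\sum_{x'}\mu(\sigma,x')\,E_\sigma F_{x',B}\qquad(\sigma\in\Sigma,\ B\in\Pi_k)
\]
have rank at most $sr$. Suppose that $(x,y)$ is reachable and has votes $d$. Its successors are reachable, so the vector $V^\mu(y)$ is the image under $\kappa\circ\phi$ of the transition of $(x,y)$ induced by $\mu$. By \eqref{e:match}, $V^\mu(y)\in\Delta$.

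For $\nu\in\Delta$ put
\[
\chi^\mu_\nu=\prod_{\nu'\in\Delta\setminus\{\nu\}}
\frac{V^\mu_{\sigma,B}-\nu'(\sigma,B)}{\nu(\sigma,B)-\nu'(\sigma,B)},
\]
where each factor uses a coordinate $(\sigma,B)$ at which $\nu$ and $\nu'$ differ. This function has rank at most $(sr+1)^s$. On reachable states $(x,y)$ with votes $d$, it is the indicator of $V^\mu(y)=\nu$.

A block $B'\in\Pi_{k+1}$ is specified by a block $B\in\Pi_k$ and a subset $\Delta'\subseteq\Delta$. Let $\mathbf 1_d$ be the indicator that the votes are $d$, which has rank one. Define
\[
F_{x,B'}=F_{x,B}\sum_d\mathbf 1_d\sum_g\ \prod_{\mu\in\alpha_{\gamma_d}(x)}\chi^\mu_{g(\mu)},
\]
where $g$ ranges over the surjections from $\alpha_{\gamma_d}(x)$ onto $\Delta'$. By \eqref{e:match}, this is the required indicator. Since $r,s\ge2$, its rank is at most
\[
r\cdot2^{s^2}s^s(sr+1)^{s^2}\le r^{s^3+3s^2+1}\le r^{3s^3}=r_{k+1}.
\]
This completes the induction. \qed
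\end{pf}

\begin{lemma}\label{l:react}
If $G$ and $R$ are reactive, then $\mathbb R^Q$ has a basis of functions $t$ that factor on reachable states as
\begin{equation}\label{e:fac}
t(\phi(x,y))=t_0(x)\prod_{i\in I}t_i(y_i),
\end{equation}
with bounded factors.
\end{lemma}

\begin{pf}
Let $\mathcal T$ be the set of functions that factor in this way. It contains $1$ and the indicator of $Q_m$, and it is closed under products. Let $(\langle\sigma\rangle t)(q)$ be the mean of $t$ under the $\sigma$-transition of $q$, or $0$ if there is none. If $t\in\mathcal T$, then $\langle\sigma\rangle t\in\mathcal T$. Indeed, by \eqref{e:match}, its factors are $\langle\sigma\rangle t_0$, computed in $G$, and the functions
\[
\mathbf 1[y_i\text{ permits }\sigma]\sum_{y'}\beta_i(y_i,\sigma)(y')\,t_i(y').
\]
The span of $\mathcal T$ is a unital subalgebra of $\mathbb R^Q$, so it consists of all functions that are constant on the blocks of some partition. It contains the indicator of $Q_m$, and it contains $\langle\sigma\rangle\mathbf 1_B$ for every event $\sigma$ and block $B$. Hence the partition is a bisimulation. By minimality, the span is $\mathbb R^Q$. \qed
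\end{pf}

\begin{theorem}\label{t:width}
Consider the conjunctive architecture with private coins and $\Sigma_{ci}\subseteq\Sigma_{oi}$ for all $i$. A solution exists if and only if there is one in which every supervisor has width at most $N=2^{|\Sigma|}|Q|^K$. Here $K=s^22^{(3s^3)^s}$ in general, and $K=|Q|$ if $G$ and $R$ are reactive.
\end{theorem}

\begin{pf}
Only necessity needs proof. Minimize $R$, take a solution, and let $\phi$ be the matching map of Lemma~\ref{l:match}.

Firstly, we divide each $Y_i(v)$ into at most $N$ classes. A \emph{context} for $(i,v)$ is an element of $X(w)\times\prod_{j\ne i}Y_j(P_jw)$ for some $w$ with $P_iw=v$. By \eqref{e:prod}, every context $c$ and every $y\in Y_i(v)$ together form a reachable state, so $\phi(c,y)$ is defined. We claim that there are at most $K$ contexts such that two states of $Y_i(v)$ with the same $\phi$-values in these contexts have the same $\phi$-values in all contexts.

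In the general case, identify $Q$ with $\{1,\dots,|Q|\}$. Then $\phi(x,y)=\sum_qqF_{x,q}(y)$ on reachable states. Hence each function $\phi(c,\cdot)$ on $Y_i(v)$ lies in the span of the $i$th factors that occur in the functions $F_{x,q}$. By Lemma~\ref{l:rank} there are at most $K$ such factors. So at most $K$ of the functions $\phi(c,\cdot)$ span all of them, which proves the claim.

In the reactive case, consider a basis function $t$ from Lemma~\ref{l:react}. If there is a context in which the factors of \eqref{e:fac} other than $t_i$ are all nonzero, select one. The value of $\phi$ in that context determines $t_i(y)$, and hence $t(\phi(c,y))$ for every $c$. If there is no such context, then $t(\phi(c,y))$ is always $0$. The basis separates the points of $Q$, so the claim follows.

Call two states of $Y_i(v)$ equivalent if they cast the same votes and have the same $\phi$-value in every context. There are at most $N$ classes. Index them by a set $A_i(v)\subseteq\{1,\dots,N\}$, and choose a representative $y_i(v,a)$ of each class $a$. On $Z(w)$, the value of $\phi$ depends only on the plant state and the classes of the local states. This follows by replacing one coordinate at a time, which by \eqref{e:prod} never leaves $Z(w)$.

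Secondly, we construct new supervisors. The states of $\mathcal S_i'$ are a sink and the pairs $(v,a)$ with $a\in A_i(v)$. The initial state is the only pair with $v=\epsilon$. The state $(v,a)$ votes as $y_i(v,a)$ does. On a permitted event $\sigma\in\Sigma_{oi}$, it moves to $(v\sigma,b)$ with the probability that $\beta_i(y_i(v,a),\sigma)$ gives to class $b$ of $Y_i(v\sigma)$. On an event that it does not permit, it moves to the sink; this never happens in the supervised system. The width of $\mathcal S_i'$ is at most $N$.

Thirdly, we verify that $\mathcal S'$ is a solution. Let $Z'(w)$ consist of the states $(x,(P_iw,a_i)_i)$ with $x\in X(w)$ and $a_i\in A_i(P_iw)$. The union of these sets contains the initial state and is closed under successors. Define $\phi'$ on it by applying $\phi$ to $x$ and the representatives.

A state of $Z'(w)$ and its representative in $Z(w)$ enable the same events, so their transitions are induced by the same distributions $\mu$. If $\mu(\sigma,x')>0$, both give the same probability to each tuple of classes at $w\sigma$. Together with $x'$, that tuple determines the common value of $\phi$ and $\phi'$ at the successor. Thus $\phi'$ inherits \eqref{e:match}, and Lemma~\ref{l:match} applies. \qed
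\end{pf}

\subsection{Existence and Synthesis of Finite Supervisors}

The supervisors above still store their observation histories. We remove these by means of iterated knowledge sets, an idea from games with hierarchical information \citep{PR79,PR90}.

\begin{theorem}\label{t:finite}
Consider the conjunctive architecture with private coins and $\Sigma_{ci}\subseteq\Sigma_{oi}$ for all $i$. Suppose that the sets $\Sigma_{oi}$ form a chain under inclusion. Then a solution exists if and only if a finite solution exists, and this is decidable. A finite solution with real algebraic probabilities can be computed whenever a solution exists.
\end{theorem}

\begin{pf}
Suppose that a solution exists, and take $\mathcal S'$, $Z'$ and $\phi'$ from the previous proof. Let $O_1\supset\dots\supset O_h$ be the distinct observable sets, let $O_0=\Sigma$, and let $\pi_k$ be the projection onto $O_k^*$.

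Firstly, we classify histories. The \emph{table} $\tp_0(w)$ of $w\in\Sigma^*$ records the restriction of $\phi'$ to $Z'(w)$, as a partial map from $X\times\{1,\dots,N\}^n$ to $Q$. It also records the sets $A_i(P_iw)$ and the votes of their elements. For $k\ge1$ and $v\in O_k^*$, put
\[
\tp_k(v)=\{\tp_{k-1}(v'):v'\in O_{k-1}^*,\ \pi_kv'=v\}.
\]
The \emph{profile} of $v$ at level $k$ is $(\tp_l(\pi_lv))_{k\le l\le h}$. The number of profiles has a computable bound.

Secondly, we choose maps $\rep_k:O_k^*\to O_k^*$ that select one word of each profile and satisfy
\[
\pi_{k+1}\rep_k(v)=\rep_{k+1}(\pi_{k+1}v)\qquad(k<h).
\]
At level $h$ the choice is arbitrary. At a level $k<h$, we have
\[
\tp_k(v)\in\tp_{k+1}(\pi_{k+1}v)=\tp_{k+1}(\rep_{k+1}(\pi_{k+1}v)).
\]
So some $v'\in O_k^*$ projects to $\rep_{k+1}(\pi_{k+1}v)$ and has $\tp_k(v')=\tp_k(v)$. This word has the profile of $v$. The conditions on it depend only on that profile, so we can select one such word per profile. Write $k(i)\ge1$ for the level of supervisor $i$. It follows that
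\begin{equation}\label{e:rep}
P_i\rep_0(w)=\rep_{k(i)}(P_iw),\qquad\tp_0(\rep_0(w))=\tp_0(w).
\end{equation}
In particular, $A_i(\rep_{k(i)}(v))=A_i(v)$ for $v\in\Sigma_{oi}^*$.

Thirdly, we fold the supervisors. Let $\mathcal S_i''$ keep the sink and those states $(v,a)$ for which $v$ is in the image of $\rep_{k(i)}$. Replace $(v,a)$ by $(\rep_{k(i)}(v),a)$ in the initial state and in the target of every transition. This supervisor is finite.

Let $Z''$ be the union of the sets $Z'(w)$ with $w$ in the image of $\rep_0$. By \eqref{e:rep}, the new initial state lies in $Z''$ and has $\phi'$-value $q_0$. Consider a state of $Z'(w)$ with $w=\rep_0(w)$. Folding replaces its $\sigma$-successor $(x',(P_i(w\sigma),b_i)_i)$ by
\[
(x',(P_i\rep_0(w\sigma),b_i)_i),
\]
with the same probability. This is also correct for a supervisor that does not observe $\sigma$, since then $P_i\rep_0(w\sigma)=P_iw$. The words $w\sigma$ and $\rep_0(w\sigma)$ have the same table. Hence the new successor lies in $Z''$ and has the same $\phi'$-value as the old one. So $\phi'$ restricted to $Z''$ is a matching map for $\mathcal S''/G$.

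Finally, the number of states of each $\mathcal S_i''$ has a computable bound. Enumerate all state sets within this bound, all vote maps, all supports of the laws $\beta_i$, and all candidate maps on the resulting reachable states. For each choice, \eqref{e:match} is a Boolean combination of polynomial equations in the unknown probabilities, with rational coefficients. Add the conditions that the unknowns are probabilities with the chosen supports. Solvability over the reals is decidable, and an algebraic solution can be computed \citep{Ren92}. \qed
\end{pf}

\begin{remark}
The number $N$ is at most triply exponential in the input size. The state bound is therefore $(h+4)$-fold exponential. Existential real sentences are decidable in exponential time, so the running time is $(h+5)$-fold exponential. In particular it is elementary for fixed $h$, however many supervisors there are.

For reactive models under full observation, doubly exponential time suffices. Say that a set of tables \emph{supports} a table $T$ if there are tables $T_\sigma$ in the set, and stochastic $N\times N$ matrices for all $i$ and $\sigma$, such that every entry of $T$ satisfies \eqref{e:match} with its $\sigma$-successors among the entries of $T_\sigma$. The tables $\tp_0(w)$ of a solution support one another. Conversely, a set that supports all its members and has an entry $q_0$ at plant state $x_0$ yields a solution with local states $(T,a)$. It thus suffices to delete unsupported tables repeatedly. There are doubly exponentially many tables, and each choice of $T$ and $(T_\sigma)$ gives an existential sentence of exponential size.
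\end{remark}

\subsection{Overlapping Coins}

All our reductions start from one combinatorial problem. A \emph{track system} has three parts:
\begin{itemize}
\item a complete deterministic finite automaton with alphabet $\Theta$, states $\Lambda$ and initial state $\lambda_0$, in which different letters lead from a state to different states;
\item a relation $\rho\subseteq\Lambda^2$ containing $(\lambda_0,\lambda_0)$;
\item a partial map $\ell$ from $\Lambda^2$ to $\{0,1\}$.
\end{itemize}
Write $\lambda u$ for the state reached from $\lambda$ by $u$. A pair $(u,v)$ of words of equal length is an \emph{edge with label $j$} if $\ell(\lambda_0u,\lambda_0v)=j$ and $(\lambda_0u',\lambda_0v')\in\rho$ for all prefixes $u'$ of $u$ and $v'$ of $v$ of equal length.

The system is \emph{good} if there are maps $f,g:\Theta^*\to\{0,1\}$, computed by finite automata, such that $f(u)+g(v)=j$ for every edge $(u,v)$ with label $j$. It is \emph{bad} if it has an \emph{odd cycle}. This is a family of edges $(u_k,v_k)$ and $(u_{k+1},v_k)$, with $k$ ranging over a finite cyclic index set, whose labels have an odd sum.

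There are no real numbers $p(u)$ and $p'(v)$ with
\begin{equation}\label{e:cycle}
p(u)\,p'(v)=2^{-j}\quad\text{for each edge $(u,v)$ of an odd cycle, with label $j$.}
\end{equation}
Indeed, the product over the edges $(u_k,v_k)$ would equal the product over the edges $(u_{k+1},v_k)$. The two label sums would then be equal, and their total would be even.

Configuration graphs of reversible machines are a known tool for coloring problems on automatic graphs \citep{BFM23}. We need the following form.

\begin{lemma}\label{l:track}
No algorithm accepts all good track systems and rejects all bad ones.
\end{lemma}

\begin{pf}
No algorithm separates the Turing machines that accept the blank tape from those that reject it. This remains true for deterministic one-tape machines whose step relation is injective, because every machine can effectively be simulated by such a machine \citep{Ben73,MSG89}. Let $M$ be one, and assume that its initial state is not halting.

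A \emph{configuration} is a finite word of tape cells, exactly one of which carries the head and the state. It is \emph{initial} if it is blank and has the initial state, and \emph{accepting} if it has the accepting state. Write $c\to c'$ for a step that stays within these cells. Let $H$ be the usual local rule that computes a cell from the three cells around it in the previous configuration. Let $H$ erase a halted head and treat other symbols as cells without a head. For configurations of equal length, $c\to c'$ holds exactly when every cell of $c'$ is given by $H$.

Let $\Theta$ consist of the cell symbols, two new \emph{tags} $0$ and $1$, and the symbols $\dashv$ and $\#$. A \emph{configuration word} is $bc{\dashv}$, where $b$ is a tag and $c$ is a configuration. A \emph{dummy} is a word in $\#^+$. The automaton remembers the first letter and the last three letters of its input. It also remembers whether the input is a dummy or a configuration word, and in the latter case whether it is initial or accepting.

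The relation $\rho$ imposes two conditions and no others. If both words start with the same tag, their last letters agree. If they start with different tags, and the first ends in $abc$ with $b$ a cell symbol, then the next-to-last letter of the second is $H(a,b,c)$.

Let $\ell=1$ for two configuration words, unless the tags differ and the second word is initial. Let $\ell=0$ for the pairs (initial, dummy), (dummy, dummy) and (dummy, accepting). Elsewhere $\ell$ is undefined. The edges with label $1$ are thus the pairs of identical configuration words, and the pairs with different tags that describe a step into a non-initial configuration.

Suppose that $M$ accepts, through $c_0\to\dots\to c_d$. Only $c_0$ is initial, since otherwise $M$ would loop. Put $w_k=(k\bmod2)c_k{\dashv}$, and let $z$ be the dummy of the same length. The edges
\[
(w_0,w_1),(w_1,w_1),(w_1,w_2),\dots,(w_{d-1},w_d),(z,w_d),(z,z),(w_0,z)
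\]
form a cycle with label sum $2d-1$. So the system is bad.

Suppose that $M$ rejects. Let $D$ be the set of configurations reachable from initial ones. It consists of finitely many words padded with arbitrary numbers of blanks, so it is regular. It contains no accepting configuration. If $c\to c'$ and $c'$ is not initial, injectivity gives $c\in D\iff c'\in D$. On the word $bc{\dashv}$, let $(f,g)$ be $(0,1)$ if $c\in D$ and $(1,0)$ otherwise. Let $f=g=0$ on all other words. These maps show that the system is good. \qed
\end{pf}

To \emph{feed} a word to the supervisors means to run their updates along it with fresh coins, whatever they vote.

\begin{lemma}\label{l:feed}
Let $G$ be deterministic and $R$ reactive, and suppose that different $\sigma$-successors of a state of $R$ have different sets of active events. Let $q_0\sigma_1q_1\cdots\sigma_mq_m$ be a path of $R$ with probabilities $p_1,\dots,p_m>0$. Feed $\sigma_1\cdots\sigma_m$ to a solution, and let $z_k$ be the resulting random state of $\mathcal S/G$ after $k$ events. Then the probability that $z_k$ and $q_k$ have the same active events for all $k\le m$ is $p_1\cdots p_m$.
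\end{lemma}

\begin{pf}
Fix a bisimulation. We show by induction that, in addition, $z_k$ is almost surely related to $q_k$ when the active events have agreed up to step $k$. If $z_{k-1}$ is related to $q_{k-1}$, their unique $\sigma_k$-transitions give equal mass to every class. So $z_k$ is almost surely related to some $\sigma_k$-successor of $q_{k-1}$, and its active events tell which one. That successor is $q_k$ with probability $p_k$. \qed
\end{pf}

\begin{theorem}\label{t:conj}
Fix $n$ and a coin pattern, and consider the conjunctive architecture under full observation. If the maximal coins are pairwise disjoint, the problem is decidable and finite supervisors suffice. Otherwise it is undecidable, even for deterministic plants with three states and reactive specifications.
\end{theorem}

\begin{pf}
(Decidability) Apply Lemma~\ref{l:team} and Theorem~\ref{t:finite}.

(Undecidability) Call a subset of $I$ \emph{uncovered} if no coin contains it. Take two distinct maximal coins that intersect. Their union is uncovered, so it has a minimal uncovered subset $T$, and $|T|\ge2$. There are two cases.
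\begin{itemize}
\item \emph{Case 1: $T=\{A,C\}$.} Choose $B$ in the intersection of the two maximal coins. Then $B$ shares a coin with $A$ and another with $C$.
\item \emph{Case 2: $|T|\ge3$.} Choose distinct $A,B,C\in T$.
\end{itemize}
Put $L=(T\cup\{B\})\setminus\{C\}$ and $L'=(T\cup\{B\})\setminus\{A\}$. In both cases there are distinct coins $J\supseteq L$ and $J'\supseteq L'$.

Firstly, we build an instance from a track system. The event $\tick$ is uncontrollable, and $\ask$ is controlled only by $B$. There are \emph{display} events $l_{i,\lambda}$ for $i\in L$ and $l'_{i,\lambda}$ for $i\in L'$, where $\lambda\in\Lambda$. Each is controlled only by $i$. In Case 1 there is one \emph{final} event $e$, controlled by $A$ and $C$. In Case 2 there are final events $e_A$ and $e_C$, controlled only by $A$ and only by $C$, respectively. All states are marked.

The plant has states $x_0,x_1,x_2$. At $x_0$, the event $\tick$ loops, $\ask$ leads to $x_1$, and every display leads to $x_2$. At $x_1$, every final event leads to $x_2$. No event is active at $x_2$.

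For each set $E$ of final events, the specification has a state $q_E$. Exactly the events of $E$ are active there, and they lead to $q_\emptyset$. The other states are triples $(\lambda,\lambda',b)$ with $b\in\{0,1\}$, and the initial state is $(\lambda_0,\lambda_0,1)$. A triple has the following transitions.
\begin{itemize}
\item The displays $l_{i,\lambda}$ and $l'_{i,\lambda'}$ lead to $q_\emptyset$.
\item The event $\tick$ draws independent uniform letters $\theta,\theta'$ and leads to $(\lambda\theta,\lambda'\theta',b')$, where $b'=b\cdot\mathbf 1[(\lambda\theta,\lambda'\theta')\in\rho]$.
\item The event $\ask$ is active when $b=1$ and $j=\ell(\lambda,\lambda')$ is defined. It leads to a random state $q_E$. In Case 1, $E=\{e\}$ with probability $2^{-j}$, and otherwise $E=\emptyset$. In Case 2, $E$ is uniform among the two sets with $|E|\equiv j\pmod2$.
\end{itemize}

Secondly, suppose that the track system is good. On each $\tick$, coin $J$ draws the next letter of a word $u$, and coin $J'$ draws the next letter of a word $v$. The members of $L$ store $\lambda_0u$, those of $L'$ store $\lambda_0v$, and they vote for the corresponding displays. Supervisor $B$ sees both coins, so it can also store $b$ and vote for $\ask$ as required. Supervisors $A$ and $C$ run the automata for $f$ and $g$.

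Consider the update on $\ask$. In Case 1, $A$ and $C$ use private coins to vote for $e$ with probabilities $2^{-f(u)}$ and $2^{-g(v)}$. In Case 2, some coin contains the proper subset $\{A,C\}$ of $T$, and it gives them a common fair bit $r$. Then $A$ votes for $e_A$ if $r+f(u)$ is odd, and $C$ votes for $e_C$ if $r+g(v)$ is odd. Since $f(u)+g(v)=j$, the set of enabled final events has the specified law.

These supervisors are finite. Map the reachable states over $x_0$ to the stored triple, those over $x_1$ to $q_E$ with $E$ the active set, and those over $x_2$ to $q_\emptyset$. This is a matching map.

Thirdly, suppose that the track system has an odd cycle with words of length $m$, and assume that a solution exists. Feed it $\tick^m\ask$. By Lemma~\ref{l:feed}, almost surely the $l$-displays of all members of $L$ spell the run of one word $U$, and the $l'$-displays of all members of $L'$ spell the run of one word $V$. The pair $(U,V)$ is uniform on $\Theta^m\times\Theta^m$. Given that it equals an edge with label $j$, the set of enabled final events has the law specified for $j$.

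In Case 1, $A$ and $C$ share no coin, so their state sequences are independent. Let $p(u)$ be the probability that $A$ finally votes for $e$, given $U=u$. Define $p'(v)$ likewise for $C$. These numbers satisfy \eqref{e:cycle}, a contradiction.

In Case 2, let $\xi$ collect all values of the coins containing $L$, let $\eta$ collect those of the coins containing $L'$, and let $\zeta$ collect the rest. No coin contains $T$. Hence $\xi,\eta,\zeta$ are independent, $C$ sees no part of $\xi$, and $A$ sees no part of $\eta$. The final votes for $e_A$ and $e_C$ are therefore bits $a(\xi,\zeta)$ and $c(\eta,\zeta)$.

If a coin misses some $i\in L$, then resampling its values almost surely leaves $U$ unchanged, because $i$ displays $U$. Resampling all such coins in turn shows, by Fubini's theorem, that $U$ is almost surely a function of $\xi$. In the same way, $V$ is almost surely a function of $\eta$.

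Now draw independently one copy of $\zeta$, a copy $\xi_k$ of $\xi$ conditioned on $U=u_k$ for each $k$, and a copy $\eta_k$ of $\eta$ conditioned on $V=v_k$ for each $k$. The triples $(\xi_k,\eta_k,\zeta)$ and $(\xi_{k+1},\eta_k,\zeta)$ have the law of $(\xi,\eta,\zeta)$ conditioned on the corresponding edge. So, almost surely, the sums
\[
a(\xi_k,\zeta)+c(\eta_k,\zeta)\quad\text{and}\quad a(\xi_{k+1},\zeta)+c(\eta_k,\zeta)
\]
are congruent modulo $2$ to the labels of these edges. When we add them around the cycle, every term occurs twice. The label sum is therefore even, a contradiction.

Lemma~\ref{l:track} completes the proof. \qed
\end{pf}

\begin{remark}\label{r:case2}
Case 2 works for every minimal uncovered set with at least three elements. No event in it has two controllers, so it applies to all three architectures. Forcing a value to come from particular sources by making several parties announce it is an idea of \citet{Fri12}.
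\end{remark}

\begin{remark}
The chain assumption cannot be dropped from Theorem~\ref{t:finite}. Take two supervisors with private coins. Each observes its own copy of $\Theta$, both observe $\ask$ and $e$, and both control only $e$. Let a deterministic plant generate the letters of $u$ and $v$ alternately, allow $\ask$ exactly when $(u,v)$ is an edge, and then allow $e$. Let the specification do the same, except that $e$ is active after $\ask$ with probability $2^{-j}$. A good track system gives a finite solution as in Case 1. For a bad one, any solution would give numbers satisfying \eqref{e:cycle}.
\end{remark}

\section{Disjunctive Architecture}

Under disjunctive fusion, the occurrence of an event shows only that some controller voted for it, and the product formula \eqref{e:prod} fails. The fusion rule can then do the work of supervisor $B$ in the previous proof.

\begin{theorem}\label{t:disj}
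Fix $n$ and a coin pattern $\mathcal C$, and consider the disjunctive architecture under full observation. If $I\in\mathcal C$, the problem is decidable and finite supervisors suffice. Otherwise it is undecidable, even for deterministic plants and reactive specifications. In particular, it is undecidable for two supervisors with private coins.
\end{theorem}

\begin{pf}
(Decidability) If $I\in\mathcal C$, there is a single team, and Lemma~\ref{l:team} and Theorem~\ref{t:finite} apply.

(Undecidability) Let $T$ be a minimal uncovered set. By Remark~\ref{r:case2}, we may assume that $T=\{A,C\}$.

Firstly, we build an instance from a track system. The events $\tick$, $\tick'$, $\ask$ and $\ask'$ are uncontrollable. The displays $l_\lambda$ are controlled only by $A$, and the displays $l'_\lambda$ only by $C$. Both supervisors control $e$, and both control a \emph{gate} event $h_\pi$ for each $\pi\in\Lambda^2$. Let the word $W_1$ list the gates with $\pi\notin\rho$, and let $W_2$ list those with $\pi\notin\rho\cap\operatorname{dom}\ell$. All states are marked.

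The plant has a cycle labeled $\tick'W_1\tick$ at $x_0$, and a path labeled $\ask'W_2\ask$ from $x_0$ to $x_1$. The displays at $x_0$, and $e$ at $x_1$, lead to a state with no active event.

The specification follows the plant and stores a pair $(\lambda,\lambda')$, initially $(\lambda_0,\lambda_0)$. Its only displays are $l_\lambda$ and $l'_{\lambda'}$, and it omits the gate $h_{(\lambda,\lambda')}$. On $\tick$ it updates the pair by two independent uniform letters. It thus arrives at $\ask$ exactly when the two words drawn form an edge. If the label is $j$, then after $\ask$ the event $e$ is inactive with probability $2^{-j}$ and active otherwise.

Secondly, suppose that the track system is good. Supervisors $A$ and $C$ draw the letters of $u$ and $v$ privately, and display $\lambda_0u$ and $\lambda_0v$. Supervisor $A$ votes for every gate whose first index differs from $\lambda_0u$, and $C$ votes for every gate whose second index differs from $\lambda_0v$. The only gate disabled is then $h_{(\lambda_0u,\lambda_0v)}$. On $\ask$, they withhold their votes for $e$ with probabilities $2^{-f(u)}$ and $2^{-g(v)}$. This is a finite solution, with a matching map as before.

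Thirdly, suppose that there is an odd cycle with words of length $m$, and assume that a solution exists. Feed it $(\tick'W_1\tick)^m\ask'W_2\ask$. Let $\Omega_u$ be the set of coin outcomes for which the display votes of $A$ after each $\tick$ spell the run of $u$. Define $\Omega'_v$ likewise for $C$.

Let $(u,v)$ be an edge, and consider its path in $R$ up to $\ask$. Only the $\tick$ steps of this path are random, and the displays identify their targets. So, up to a null set, $\Omega_u\cap\Omega'_v$ is the set of outcomes for which the active events agree with this path. By Lemma~\ref{l:feed} it has positive probability, and given it, both supervisors finally withhold $e$ with probability $2^{-j}$. Since $A$ and $C$ are independent, their probabilities of withholding $e$, given $\Omega_u$ and $\Omega'_v$ respectively, satisfy \eqref{e:cycle}. This is a contradiction, and Lemma~\ref{l:track} completes the proof. \qed
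\end{pf}

\section{General Architecture}

The general architecture contains the disjunctive one, so it inherits its negative results. It also has a decidable class that allows partial observation.

\begin{theorem}\label{t:gen}
Consider the general architecture.
\begin{enumerate}
\item[(1)] The problem is decidable, and finite supervisors suffice, when all of the following hold: the maximal coins are pairwise disjoint; the members of each team observe the same events; the observable sets form a chain; $\Sigma_{ci}\subseteq\Sigma_{oi}$ for all $i$; and the controllers of each event of $\Sigma_{cd}$ lie in one team.
\item[(2)] For fixed $n$ and $\mathcal C$, the problem under full observation is decidable if $I\in\mathcal C$ and undecidable otherwise.
\end{enumerate}
\end{theorem}

\begin{pf}
Under the conditions of (1), Lemma~\ref{l:team} produces an instance covered by Theorem~\ref{t:finite}. These conditions hold under full observation if $I\in\mathcal C$. If $I\notin\mathcal C$, take $\Sigma_{ce}=\emptyset$ and apply Theorem~\ref{t:disj}. \qed
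\end{pf}

\section{Illustrative Examples}

Both examples have two fully observing supervisors with private coins. The events are $\tick,a,b,e$, with $\Sigma_{c1}=\{a,e\}$ and $\Sigma_{c2}=\{b,e\}$. All states are marked.

\begin{example}
The plant performs $\tick$, then one of $a,b,e$, and stops. The specification requires the active set after $\tick$ to be uniform on
\[
\emptyset,\quad\{a\},\quad\{b\},\quad\{a,b,e\}.
\]
In the conjunctive architecture this is achieved if each supervisor tosses a fair coin and votes for both of its events or for neither.

The disjunctive architecture has no solution. By independence, every possible state of supervisor 1 that votes for $a$ can occur while $b$ is disabled, so it must not vote for $e$. The same holds for supervisor 2 with $a$ and $b$ exchanged. Hence $\{a,b,e\}$ never occurs.

The dual argument shows that the uniform law on $\emptyset,\{a,e\},\{b,e\},\{a,b,e\}$ is achievable disjunctively but not conjunctively. The two architectures are thus incomparable even under full observation. With a shared coin, both achieve both laws.
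\end{example}

\begin{example}
The width in Theorem~\ref{t:width} can be exponential. Let the plant loop on $\tick$ and stop after any other event. Fix $k\ge1$, and consider the following conjunctive supervisors.

At each $\tick$, supervisor 1 draws a fair bit. It votes for $a$ if this bit is $1$, and for $e$ if the bit drawn $k$ ticks earlier was $1$. Supervisor 2 waits, and at each $\tick$ it starts with probability $1/2$. It starts only once. It votes for $b$ only at that moment, and for $e$ only $k$ ticks later.

The supervised system is bisimilar to a reactive specification with $O(k)$ states. This specification stores the phase of supervisor 2, the current bit, and the bit drawn at the starting time.

In every conjunctive solution for it, $|Y_1(\tick^k)|\ge2^k$. Indeed, by Lemma~\ref{l:feed}, every sequence of $k$ votes on $a$ and every starting time has positive probability. Suppose that two vote sequences that differ at time $j\le k$ can lead to the same state of supervisor 1. Continue both in the same way until time $j+k$, and combine them with one run of supervisor 2 that starts at time $j$. By independence, both joint runs have positive probability. They end in the same state, although $e$ must be active at the end of exactly one of them.

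So for a fixed event set, the reactive bound $2^{O(|Q|\log|Q|)}$ is optimal up to the logarithm in the exponent.
\end{example}

\section{CONCLUSIONS}

This paper studied randomized decentralized supervisors for strong probabilistic bisimulation. With conjunctive fusion, private coins and locally observable controllable events, a bounded memory of past tosses suffices. If the observable sets also form a chain, finite supervisors can be synthesized whenever a solution exists. Under full observation, the decidable coin patterns were determined for each of the three architectures.

Several questions remain open. We have not proved lower bounds that match the running times. We do not know whether the singly exponential width bound extends beyond reactive models. Finally, the classification assumes full observation. For combinations of partial observation and shared coins, Theorem~\ref{t:gen} gives only a sufficient condition for decidability.

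\begin{thebibliography}{99}
\bibitem[Arnold and Walukiewicz(2008)]{AW08} Arnold, A., Walukiewicz, I. (2008). Nondeterministic controllers of nondeterministic processes. In \emph{Logic and Automata: History and Perspectives}. Amsterdam University Press.
\bibitem[Barcel\'o et al.(2023)]{BFM23} Barcel\'o, P., Figueira, D., Morvan, R. (2023). Separating automatic relations. In \emph{Proc. MFCS}.
\bibitem[Bennett(1973)]{Ben73} Bennett, C. H. (1973). Logical reversibility of computation. \emph{IBM J. Res. Dev.}, 17.
\bibitem[van Breugel et al.(2005)]{BMOW05} van Breugel, F., Mislove, M., Ouaknine, J., Worrell, J. (2005). Domain theory, testing and simulation for labelled Markov processes. \emph{Theoret. Comput. Sci.}, 333.
\bibitem[Deng et al.(2019)]{DYQ19} Deng, W., Yang, J., Qiu, D. (2019). Supervisory control of probabilistic discrete event systems under partial observation. \emph{IEEE Trans. Automat. Control}, 64.
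\bibitem[Fritz(2012)]{Fri12} Fritz, T. (2012). Beyond Bell's theorem: correlation scenarios. \emph{New J. Phys.}, 14.
\bibitem[Kiefer and Tang(2022)]{KT22} Kiefer, S., Tang, Q. (2022). Strategies for MDP bisimilarity equivalence and inequivalence. In \emph{Proc. CONCUR}.
\bibitem[Kumar and Garg(2001)]{KG01} Kumar, R., Garg, V. K. (2001). Control of stochastic discrete event systems modeled by probabilistic languages. \emph{IEEE Trans. Automat. Control}, 46.
\bibitem[Larsen and Skou(1991)]{LS91} Larsen, K. G., Skou, A. (1991). Bisimulation through probabilistic testing. \emph{Inform. and Comput.}, 94.
\bibitem[Lawford and Wonham(1993)]{LW93} Lawford, M., Wonham, W. M. (1993). Supervisory control of probabilistic discrete event systems. In \emph{Proc. Midwest Symposium on Circuits and Systems}.
\bibitem[Morita et al.(1989)]{MSG89} Morita, K., Shirasaki, A., Gono, Y. (1989). A 1-tape 2-symbol reversible Turing machine. \emph{Trans. IEICE}, E72.
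\bibitem[Pantelic et al.(2009)]{PPL09} Pantelic, V., Postma, S. M., Lawford, M. (2009). Probabilistic supervisory control of probabilistic discrete event systems. \emph{IEEE Trans. Automat. Control}, 54.
\bibitem[Peterson and Reif(1979)]{PR79} Peterson, G. L., Reif, J. H. (1979). Multiple-person alternation. In \emph{Proc. FOCS}.
\bibitem[Pnueli and Rosner(1990)]{PR90} Pnueli, A., Rosner, R. (1990). Distributed reactive systems are hard to synthesize. In \emph{Proc. FOCS}.
\bibitem[Renegar(1992)]{Ren92} Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, I--III. \emph{J. Symbolic Comput.}, 13.
\bibitem[Rosset et al.(2018)]{RGW18} Rosset, D., Gisin, N., Wolfe, E. (2018). Universal bound on the cardinality of local hidden variables in networks. \emph{Quantum Inf. Comput.}, 18.
\bibitem[Rudie and Wonham(1992)]{RW92} Rudie, K., Wonham, W. M. (1992). Think globally, act locally: decentralized supervisory control. \emph{IEEE Trans. Automat. Control}, 37.
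\bibitem[Segala(1995)]{Seg95} Segala, R. (1995). \emph{Modeling and Verification of Randomized Distributed Real-Time Systems}. PhD thesis, MIT.
\bibitem[Sun et al.(2011)]{SLC11} Sun, Y., Lin, H., Chen, B. M. (2011). Decentralized supervisory control of discrete event systems for bisimulation equivalence. arXiv:1112.3555.
\bibitem[Thistle(2005)]{Thi05} Thistle, J. G. (2005). Undecidability in decentralized supervision. \emph{Systems Control Lett.}, 54.
\bibitem[Tripakis(2004)]{Tri04} Tripakis, S. (2004). Undecidable problems of decentralized observation and control on regular languages. \emph{Inform. Process. Lett.}, 90.
\bibitem[Yin(2026)]{Yin26} Yin, X. (2026). Decentralized decision-making for finite-state systems over finite alphabets is undecidable. arXiv:2606.18126.
\bibitem[Yoo and Lafortune(2002)]{YL02} Yoo, T.-S., Lafortune, S. (2002). A general architecture for decentralized supervisory control of discrete-event systems. \emph{Discrete Event Dyn. Syst.}, 12.
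\bibitem[Zhou and Kumar(2007)]{ZK07} Zhou, C., Kumar, R. (2007). A small model theorem for bisimilarity control under partial observation. \emph{IEEE Trans. Autom. Sci. Eng.}, 4.
\bibitem[Zhou et al.(2006)]{ZKJ06} Zhou, C., Kumar, R., Jiang, S. (2006). Control of nondeterministic discrete-event systems for bisimulation equivalence. \emph{IEEE Trans. Automat. Control}, 51.
\end{thebibliography}

\end{document}
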